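# The Symmetric Traveling Salesman Polytope: Zero-Lifting and Edge Cloning Generate the Facets with Few Node Classes

Claude

*Autonomous unpublished manuscript*

Two nodes are *twins* for a facet of the symmetric traveling salesman polytope if exchanging them maps the facet onto itself. Twins fall into classes. Two operations of Naddef and Rinaldi, *zero-lifting* and *edge cloning*, produce infinite families of facets with a bounded number of classes, and we show that no further operation is needed. Every nontrivial facet with $k$ classes is obtained by these two operations from a facet on at most $12k^2+106k$ nodes. The operations used in this derivation yield facets however often they are repeated.

It follows that, for fixed $k$, all the facets with at most $k$ classes that are violated by a point of the subtour polytope can be listed in polynomial time. For facets, this extends Carr's separation theorem for zero-liftings. If the clones may themselves be zero-lifted, the number of classes is no longer bounded, and separation is NP-hard already for the chain inequalities with three teeth.

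*Key words*: traveling salesman problem; facet; zero-lifting; edge cloning; chain inequality; separation

*MSC subject classification*: Primary: 90C57; secondary: 52B12, 90C60

## 1. Introduction

A standard way to describe infinitely many facets of the symmetric traveling salesman polytope STSP($n$) is to give one small inequality and an operation that enlarges it. Naddef and Rinaldi [13] study two operations that do so by copying nodes. Zero-lifting adds a copy of a node at distance zero from the original. Edge cloning adds copies of both end nodes of an edge $e$, each at distance $2c_e$ from its original.

In [14] the same authors prove that these operations yield facets when applied to the path, wheelbarrow, and bicycle inequalities of Cornuéjols et al. [6], with cloning restricted to teeth of two nodes. The chain inequalities of Padberg and Hong [16] arise in this way. They also observe that the edges of a longer tooth cannot be cloned.

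Are there other operations of this kind? One might try to copy a longer tooth as a whole, or a triangle, or a single node at a positive distance from itself. If the copies are interchangeable with their originals, repeating such an operation would give arbitrarily large facets with a bounded number of classes of interchangeable nodes. We therefore ask for a description of all these facets. To our knowledge, the question has not been considered before.

Our main result, Theorem 4.3, says that the two known operations suffice. Every nontrivial facet with $k$ classes comes from a facet on $O(k^2)$ nodes by zero-lifting some nodes and cloning some disjoint edges. These operations can be repeated freely and independently. Hence the nontrivial facets with $k$ classes, for all values of $n$ together, form finitely many families. The same holds for the simple facets of the graphical relaxation.

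The closest earlier results go from small facets to large ones. Naddef and Rinaldi [13] give sufficient conditions for their two operations to preserve facets. Queyranne and Wang [17] study the related clique lifting, and Balas and Fischetti [1] study node cloning for the asymmetric polytope. We start instead from an arbitrary large facet, show that its symmetry forces the coefficients of a zero-lifting or of an edge cloning, and prove that undoing the operation leaves a facet.

The result has a consequence for separation. Carr [3, 4] shows that the zero-liftings of a fixed facet can be separated in polynomial time. We show that, for fixed $k$, this is true of all the facets with at most $k$ classes (Theorem 5.1). These include every facet obtained by zero-lifting an inequality on $k$ nodes. For $k\ge6$ they also include infinitely many facets that are not zero-liftings of any smaller inequality.

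On the other hand, Carr's theorem does not extend to edge cloning followed by arbitrary zero-lifting, unless P = NP. Finet and Drouin-Touchette [8] have recently proved that comb separation is NP-hard, while for a fixed number of teeth it is polynomial by Carr's theorem. We prove that for chain inequalities three teeth are enough for NP-hardness (Theorem 5.2).

We now fix the notation. Let $K_n=(V,E)$ be the complete graph on $n\ge5$ nodes. For $x\in\mathbb R^E$ and $F\subseteq E$, put $x(F)=\sum_{e\in F}x_e$. The sets of edges with exactly one and with both end nodes in $X\subseteq V$ are $\delta(X)$ and $\gamma(X)$.

A *tour* is a Hamiltonian cycle, and STSP($n$) is the convex hull of the incidence vectors $\chi^C$ of the tours $C$. Its affine hull is given by the degree equations $x(\delta(v))=2$. A facet is *trivial* if it is defined by an inequality $x_e\ge0$. The *subtour polytope* SEP($n$) consists of the nonnegative solutions of the degree equations with $x(\delta(X))\ge2$ for all $\varnothing\ne X\subsetneq V$.

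A *walk* is a multiset of edges that forms a connected spanning multigraph with even degrees. The *graphical relaxation* GTSP($n$) is the convex hull of the multiplicity vectors of the walks. It is a full-dimensional polyhedron.

**Definition 1.1.** For $c\in\mathbb R^E$ and $u\in V$, let $\Delta_c(u)$ be the set of edges $(v,w)$ not incident with $u$ for which $c(v,w)=c(v,u)+c(u,w)$. The vector $c$, or an inequality $cx\ge c_0$, is *tight triangular* (TT) if $c$ satisfies all triangle inequalities and no set $\Delta_c(u)$ is empty.

**Theorem 1.1** (Naddef and Rinaldi [13]; see also [14, §1]).

(a) *Every nontrivial facet of* STSP($n$) *is defined by a TT inequality, unique up to a positive factor. This inequality also defines a facet of* GTSP($n$).

(b) *Every facet of* GTSP($n$) *not defined by $x_e\ge0$ or by $x(\delta(v))\ge2$ is defined by a TT inequality.*

A TT facet of GTSP($n$) need not give a facet of STSP($n$) (Oswald et al. [15]), so the two polyhedra have to be treated separately.

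**Definition 1.2.** Let $cx\ge c_0$ be an inequality.

(a) The *zero-lifting* of a node $u$ adds a node $u'$ with $c(u,u')=0$ and $c(u',w)=c(u,w)$ for $w\ne u$. The right-hand side is unchanged.

(b) The *cloning* of an edge $e=(u,v)$ adds two nodes $u',v'$ with $c(u',w)=c(u,w)$ and $c(v',w)=c(v,w)$ for $w\notin\{u,v\}$, and with
$$c(u,u')=c(v,v')=2c_e,\qquad c(u,v')=c(u',v)=c(u',v')=c_e .$$
The right-hand side increases by $2c_e$.

The coefficients of a TT inequality are nonnegative. An inequality is *simple* if all its coefficients are positive. Contracting the zero edges of a TT inequality gives its *associated simple inequality*, from which it is recovered by zero-liftings.

**Definition 1.3.** Two nodes $u,v$ are *twins* for $c\in\mathbb R^E$ if $c(u,w)=c(v,w)$ for all $w\notin\{u,v\}$.

Thus $u$ and $v$ are twins when their transposition fixes $c$. This is an equivalence relation, and we call its classes the *classes* of $c$. If $c$ is the TT form of a nontrivial facet, Theorem 1.1(a) shows that two nodes are twins exactly when exchanging them preserves the facet. For a TT vector, the end nodes of a zero edge are twins. A nonzero TT vector is not constant, so it has at least two classes.

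For example, a subtour elimination inequality has two classes. The comb on six nodes has six, and it keeps six when the edge of one tooth is cloned any number of times.

The paper is organized as follows. In §2 we describe tours by the numbers of their edges between classes. In §3 we study the pairs of classes between which a shortest tour has many edges. In §4 we show that nodes can be added to and deleted from such a pair, and we prove the main theorem. Separation is treated in §5.

## 2. The profiles of tours

In §§2–4, $c\in\mathbb R^E$ is a vector with $k\ge2$ classes, and $c_0$ is the minimum $c$-length of a tour. Tours and walks of length $c_0$ are *tight*.

A *twin partition* is a partition of $V$ into sets of mutual twins. A *type* is an unordered pair $AB$ of parts, where $A=B$ is allowed if $|A|\ge2$. All the edges of type $AB$ have the same coefficient $c_{AB}$. We write $[AB]$ for the unit vector of this type.

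The *profile* of a tour is the vector $y$ that counts its edges of each type. The length of the tour is $cy=\sum_\tau c_\tau y_\tau$, and $y$ is *tight* if the tour is. We view $y$ as a multigraph on the parts, in which a loop adds 2 to the degree. Unless another partition is specified, types and profiles refer to the partition into classes.

A nonnegative integer vector is a profile if and only if its multigraph is connected and every part $A$ has degree $2|A|$. Necessity is clear. Conversely, an Euler circuit of such a multigraph visits each part $A$ exactly $|A|$ times, and *any* bijective assignment of the nodes of each part to its visits gives a tour with that profile.

Profiles are the feasible solutions of the many-visits traveling salesman problem of Cosmadakis and Papadimitriou [7]. The next lemma adapts a proximity argument used for that problem by Kowalik et al. [12], in the spirit of Cook et al. [5]. We need a whole decomposition, rather than one nearby optimum, because we have to control affine hulls.

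**Lemma 2.1.** *Let $y^*$ and $y$ be profiles for a twin partition with $r$ parts, and let $\Theta$ be a spanning tree of $y$. There are profiles $y^0,\dots,y^s$ such that $y^0$ is positive on $\Theta$ and*
$$y-y^*=\sum_{j=0}^s(y^j-y^*),\qquad \|y^j-y^*\|_\infty\le4(r-1)\quad\text{for all } j. \tag{1}$$
*If $y^*$ and $y$ are tight, then so is every $y^j$.*

*Proof.* Regard the positive part of $y-y^*$ as a multiset of red edges and its negative part as a multiset of blue edges. At each part the red and the blue degree agree, so these edges decompose into closed trails of alternating colors. Choose a decomposition with as many trails as possible.

No trail visits a part at two different even positions, since it could then be split. Every edge of a trail has one end at an even position, and each position meets one edge of each color. Hence a trail uses each type at most twice. We obtain $y-y^*=\sum_i g^i$, where each integer vector $g^i$ has degree zero at every part, has entries of absolute value at most 2, and agrees in sign with $y-y^*$. For every index set $I$, the vector $y^*+\sum_{i\in I}g^i$ has the degrees of a profile and lies coordinatewise between $y^*$ and $y$.

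Let $\Theta^*$ be a spanning tree of $y^*$. For each $\tau\in\Theta$ with $y^*_\tau=0$, select an index $i$ with $g^i_\tau>0$. For each $\tau\in\Theta^*$ with $y_\tau=0$, select an index $i$ with $g^i_\tau<0$. The set $J$ of selected indices has at most $2(r-1)$ elements.

The vector $y^0=y^*+\sum_{i\in J}g^i$ is positive on $\Theta$. For $i\notin J$, the vector $y^*+g^i$ is positive on $\Theta^*$. All these vectors are therefore profiles, and together they satisfy (1). If $y^*$ and $y$ are tight, the nonnegative numbers $cy^j-cy^*$ add up to zero. □

**Lemma 2.2.** *There is a tight profile with at most $3k-2$ nonzero entries.*

*Proof.* Fix a spanning tree $\Theta$ of some tight profile. Among the tight profiles $y\ge\chi^\Theta$, choose one for which the support $\Gamma$ of $y-\chi^\Theta$ is smallest. View $\Gamma$ as a graph on the classes, possibly with loops.

Suppose that $\Gamma$ has a closed trail of positive even length, and let $g$ be alternately $+1$ and $-1$ along it. Both $y+g$ and $y-g$ are profiles, so $cg=0$. Adding a suitable multiple of $g$ to $y$ makes $\Gamma$ smaller, a contradiction.

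Thus all the cycles of $\Gamma$, loops included, are odd. They are also node-disjoint. Indeed, two distinct cycles with a common edge contain three internally disjoint paths with the same ends, two of which form an even cycle. Two edge-disjoint odd cycles with a common node form an even closed trail.

Hence $\Gamma$ has at most $k$ cycles, and deleting one edge from each leaves a forest. So $\Gamma$ has at most $2k-1$ edges, and $\Theta$ adds at most $k-1$. □

## 3. The heavy types

Put $h=4k+37$.

**Definition 3.1.** A type $\tau$ is *heavy* if some tight tour has at least $h$ edges of type $\tau$. A tight tour, or its profile, is *$\tau$-rich* if it has at least five edges of type $\tau$.

Each class of a heavy type has at least $h/2>20$ nodes. The following lemma shows that a single tight tour with many edges of one type controls the whole face.

**Lemma 3.1.** *If $\tau$ is heavy, the $\tau$-rich tours have the same affine hull as all the tight tours.*

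*Proof.* Let $\tau=PQ$, and let $C^*$ be a tight tour with at least $h$ edges of type $\tau$. Suppose that $\alpha\in\mathbb R^E$ takes the value $\alpha_0$ on all $\tau$-rich tours. We show that $\alpha(C)=\alpha_0$ for every tight tour $C$.

**Claim 3.1.** *If $C$ is tight and $\sigma$ exchanges two twins $a,b$, then $\alpha(C)=\alpha(\sigma C)$.*

*Proof.* Let $F$ be the set of edges of $C$ incident with $a$ or $b$. It is a forest on a set $Z$ of at most six nodes. Refine the partition into classes by making each node of $Z$ a part. There are now at most $k+6$ parts, and $C^*$ has at least $h-12$ edges of type $(P\setminus Z)(Q\setminus Z)$.

Apply Lemma 2.1 to the refined profiles of $C^*$ and $C$, with a tree $\Theta$ that contains $F$. A tour $C'$ with profile $y^0$ is tight and contains $F$. It has at least $h-12-4(k+5)=5$ edges of type $\tau$, so both $C'$ and $\sigma C'$ are $\tau$-rich. Consequently
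$$\alpha(C)-\alpha(\sigma C)=\alpha(F)-\alpha(\sigma F)=\alpha(C')-\alpha(\sigma C')=0. \qquad □$$

*End of proof of Lemma 3.1.* The transpositions of twins generate the group of all permutations that preserve each class. Let $\bar\alpha$ be the average of $\alpha$ over this group. By the claim, $\alpha$ and $\bar\alpha$ agree on tight tours. Moreover, $\bar\alpha$ is constant on each type, so it is a linear function of the profile.

Apply Lemma 2.1 to the profiles $y^*$ of $C^*$ and $y$ of $C$, this time for the partition into classes. Every $y^j$ is $\tau$-rich, so $\bar\alpha y^j=\alpha_0=\bar\alpha y^*$. By (1), $\bar\alpha y=\alpha_0$. □

**Definition 3.2.** The vector $c$ is *admissible* if it is TT and every edge belongs to a tight tour.

The TT form of a nontrivial facet of STSP($n$) is admissible, since otherwise the facet would lie in a hyperplane $x_e=0$. If $c$ is admissible and $\tau$ is heavy, Lemma 3.1 shows that *every edge belongs to a $\tau$-rich tour*. We use this fact in the next two proofs.

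**Theorem 3.1.** *Let $c$ be admissible.*

(a) *If $PP$ is heavy, then $c_{PP}=0$.*

(b) *If $PQ$ is heavy and $P\ne Q$, then $c_{PP}=c_{QQ}=2c_{PQ}>0$.*

(c) *No class belongs to two heavy types.*

*Proof.* Let $PQ$ be heavy, where $P=Q$ is allowed. Take $u\in P$ and $(v,w)\in\Delta_c(u)$, and let $A$ and $B$ be the classes of $v$ and $w$. Choose a $PQ$-rich profile $y$ with $y_{AB}\ge1$. The vector
$$y-2[PQ]+[QQ]-[AB]+[AP]+[PB]$$
is nonnegative and has the same degrees as $y$. It is connected, because a copy of $PQ$ remains and $AB$ has been replaced by a path. It is therefore a profile, and its length is $c_0+c_{QQ}-2c_{PQ}$. Hence $c_{QQ}\ge2c_{PQ}$.

For $P=Q$ this gives (a). For $P\ne Q$ the triangle inequality gives $c_{QQ}=2c_{PQ}$, and by symmetry $c_{PP}=2c_{PQ}$. Since the end nodes of a zero edge are twins, $c_{PQ}>0$. This proves (b).

For (c), suppose that $PQ$ and $P'Q$ are heavy with $P\ne P'$. By (a) and (b), the classes $P,P',Q$ are distinct and $c_{PQ}=c_{P'Q}$. Let $A$ be any class, and choose a $PQ$-rich profile $y$ with $y_{AP'}\ge1$. Then
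$$y-[AP']+[AP]-[PQ]+[P'Q]$$
is a profile, since $A$ remains joined to $P'$ through $P$ and $Q$. Hence $c_{AP}\ge c_{AP'}$. Exchanging $P$ and $P'$ gives equality for every $A$. The nodes of $P$ are then twins of those of $P'$, a contradiction. □

The coefficients in (a) and (b) are exactly those of Definition 1.2. To compare dimensions we need one more lemma. Let $L(c)$ be the space of the vectors $\alpha\in\mathbb R^E$ that are constant on the tight tours.

**Lemma 3.2.** *Let $c$ be admissible, let $PQ$ be heavy, and let $\alpha\in L(c)$. For distinct $u,u'\in P$, the difference $\varphi(w)=\alpha(u,w)-\alpha(u',w)$ is the same for all $w\notin\{u,u'\}$.*

*Proof.* Let $w$ belong to the class $A$, and let $v,v'$ be distinct nodes of $Q\setminus\{u,u',w\}$. Choose a $PQ$-rich profile $y$ with $y_{AP}\ge1$. The multigraph $y-4[PQ]$ has even degrees and the same support as $y$, so it has an Euler circuit that starts with $A,P$. Inserting the four missing edges after this first step gives an Euler circuit of $y$ that starts with $A,P,Q,P,Q,P$.

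Hence some tight tour contains the path $w,u,v,u',v'$. Exchanging $u$ and $u'$ gives another tight tour, and comparing the two yields $\varphi(w)=\varphi(v')$. Any two nodes $w$ can be compared with a common $v'$. □

## 4. Adding and deleting twins

**Definition 4.1.** Let $\tau=PQ$ be a type with $|P|,|Q|\ge3$. The *$\tau$-extension* $c^+$ of $c$ is obtained by adding one node to $P$ and, if $Q\ne P$, one node to $Q$. Each new edge receives the coefficient of its type.

We write $n^+$ for the new number of nodes and $c_0^+$ for the new minimum tour length. The vectors $c$ and $c^+$ have corresponding classes and types, which we identify.

Any three nodes of the larger graph can be moved into the smaller one by replacing new nodes with twins. Hence $c$ is TT, or simple, if and only if $c^+$ is. The same replacement shows that the operation can be reversed. Deleting nodes from classes that keep at least three nodes does not merge any classes, since a deleted node that distinguishes two others has a remaining twin that does so too.

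Put $z^\tau=2[PQ]$ if $P\ne Q$, and $z^\tau=[PP]$ if $P=Q$. For every twin partition that has $P$ and $Q$ as parts, the description of profiles in §2 gives two facts.

(i) If $y$ is a profile of the smaller graph, then $y+z^\tau$ is a profile of the larger one.

(ii) If $y$ is a profile of the larger graph and $y_\tau\ge3$, then $y-z^\tau$ is a profile of the smaller one, with the same support.

**Lemma 4.1.** *Let $y^*$ be a profile of the smaller graph with $y^*_\tau\ge h$. Then $y^*$ is tight for $c$ if and only if $y^*+z^\tau$ is tight for $c^+$.*

*Proof.* The "if" part follows from (i). Now let $y^*$ be tight, and let $y$ be any profile of the larger graph. Apply Lemma 2.1 to $y^*+z^\tau$ and $y$. Each resulting profile has $y^j_\tau\ge h-4(k-1)\ge3$. By (ii), $c(y^j-z^\tau)\ge cy^*$. Summing these inequalities and using (1) gives $cy\ge c(y^*+z^\tau)$. □

In particular, if $\tau$ is heavy for $c$, then it is heavy for $c^+$ and
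$$c_0^+=c_0+cz^\tau. \tag{2}$$

Let $L_\tau(c)$ be the space of the vectors $\alpha\in L(c)$ such that each of $P$ and $Q$ consists of twins for $\alpha$.

**Lemma 4.2.** *Let $\tau$ be heavy for $c$.*

(a) *$c$ is admissible if and only if $c^+$ is.*

(b) *Restriction to the smaller graph is an isomorphism from $L_\tau(c^+)$ onto $L_\tau(c)$.*

*Proof.* By (2), the maps in (i) and (ii) preserve tightness. Suppose that every type occurs in a tight profile for $c$. Then the same holds for $c^+$ by (i). Conversely, if every type occurs in a tight profile for $c^+$, then it occurs in a $\tau$-rich one by Lemma 3.1, and we apply (ii). This proves (a).

For (b), consider the vectors for which each of $P$ and $Q$ consists of twins. Restriction is a linear bijection $\alpha^+\mapsto\alpha$ between such vectors on the two graphs. Use profiles for the partition into $P$, $Q$, and single nodes, which is a twin partition for both $c$ and $\alpha$.

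If $\alpha^+\in L(c^+)$, then $\alpha\in L(c)$ by (i). If $\alpha\in L(c)$, then $\alpha^+$ is constant on the $\tau$-rich tours by (ii), and $\alpha^+\in L(c^+)$ by Lemma 3.1. □

### 4.1. The GTSP case

Let $L^\Delta(c)$ be the space of the vectors $\alpha\in L(c)$ that satisfy
$$\alpha(v,w)=\alpha(v,u)+\alpha(u,w)\qquad\text{for all }u\in V,\ (v,w)\in\Delta_c(u). \tag{3}$$
The next lemma rests on the shortcut argument of Naddef and Rinaldi [13].

**Lemma 4.3.** *Let $c$ be simple and TT. The minimum length of a walk is $c_0$. The inequality $cx\ge c_0$ defines a facet of* GTSP($n$) *if and only if $c$ is admissible and $\dim L^\Delta(c)=1$.*

*Proof.* The first statement follows from the triangle inequality. Take an Euler circuit of a tight walk, and mark one of its edges. If a node $u$ is visited more than once, some visit $v,u,w$ does not use the marked edge. Skipping this visit cannot shorten the walk. Since $c$ is simple, this forces $v\ne w$ and $(v,w)\in\Delta_c(u)$. Repeating the step turns the walk into a tight tour that contains the marked edge.

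If the inequality defines a facet, every edge belongs to a tight walk, and so $c$ is admissible. The reduction also shows that every vector of $L^\Delta(c)$ is constant on the tight walks.

Conversely, let $c$ be admissible and let $\alpha$ be constant on the tight walks. An edge $(v,w)\in\Delta_c(u)$ belongs to a tight tour, and replacing it with $(v,u)$ and $(u,w)$ gives a tight walk. Hence $\alpha$ satisfies (3). For admissible $c$, the codimension of the face is therefore $\dim L^\Delta(c)$. □

**Theorem 4.1.** *Let $c$ be simple and TT, and let $\tau$ be heavy for $c$. Then $cx\ge c_0$ defines a facet of* GTSP($n$) *if and only if $c^+x\ge c_0^+$ defines a facet of* GTSP($n^+$).

*Proof.* By Lemmas 4.2(a) and 4.3, we may assume that both vectors are admissible. Let $\alpha\in L^\Delta(c)$, let $u,u'\in P$ be distinct, and let $(v,w)\in\Delta_c(u)$. Neither $v$ nor $w$ equals $u'$, since this would force $c(u,u')=0$. Hence $(v,w)\in\Delta_c(u')$ as well.

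In the notation of Lemma 3.2, the two equations (3) give $\varphi(v)+\varphi(w)=0$. Since $\varphi$ is constant, it vanishes. The same argument applies to $Q$ and to $c^+$. Therefore $L^\Delta(c)\subseteq L_\tau(c)$ and $L^\Delta(c^+)\subseteq L_\tau(c^+)$.

Every triple of nodes can be moved into the smaller graph by replacing new nodes with twins. Hence the isomorphism of Lemma 4.2(b) maps $L^\Delta(c^+)$ onto $L^\Delta(c)$, and Lemma 4.3 applies. □

### 4.2. The STSP case

**Theorem 4.2.** *Let $c$ be TT, and let $\tau$ be heavy for $c$. Then $cx\ge c_0$ defines a nontrivial facet of* STSP($n$) *if and only if $c^+x\ge c_0^+$ defines a nontrivial facet of* STSP($n^+$).

*Proof.* By Lemma 4.2(a), we may assume that both vectors are admissible. Then neither face is a trivial facet. Let $D\subseteq L(c)$ be the space of the vectors of the form $\alpha(v,w)=\lambda_v+\lambda_w$. The face defined by $cx\ge c_0$ has codimension $\dim(L(c)/D)$ in STSP($n$).

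We claim that $L(c)=L_\tau(c)+D$. Let $\alpha\in L(c)$, and fix $u_0\in P$. For $u\in P\setminus\{u_0\}$, let $\lambda_u$ be the constant value of $\alpha(u,w)-\alpha(u_0,w)$ given by Lemma 3.2. Put $\lambda_u=0$ for all other nodes. The nodes of $P$ are twins for the vector $\alpha(v,w)-\lambda_v-\lambda_w$. If $Q\ne P$, we repeat the construction for $Q$, which keeps the nodes of $P$ twins. This proves the claim.

It follows that
$$L(c)/D\cong L_\tau(c)/(L_\tau(c)\cap D),$$
and likewise for $c^+$. The space $L_\tau(c)\cap D$ consists of the vectors $\lambda_v+\lambda_w$ with $\lambda$ constant on $P$ and on $Q$. The isomorphism of Lemma 4.2(b) maps the corresponding space for $c^+$ onto it. Hence the two faces have the same codimension. □

### 4.3. The generation of the facets with $k$ classes

**Definition 4.2.** A *core* $(c^\circ,y^\circ,M)$ consists of a TT vector $c^\circ$ with $k$ classes that defines a nontrivial STSP facet, a tight profile $y^\circ$, and the set $M$ of the types $\tau$ with $y^\circ_\tau\ge h$. Its *family* consists of the inequalities $cx\ge c_0$ obtained from $c^\circ$ by applying the $\tau$-extension any number $t_\tau\ge0$ of times for each $\tau\in M$.

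**Theorem 4.3.** *Let $N(k)=12k^2+106k$.*

(a) *Every member of the family of a core is a TT inequality with $k$ classes that defines a nontrivial STSP facet. It is obtained from the core by repeatedly zero-lifting some nodes and cloning some disjoint edges.*

(b) *Every TT inequality with $k$ classes that defines a nontrivial facet of* STSP($n$) *belongs to the family of a core with at most $N(k)$ nodes.*

*Both statements remain true when nontrivial STSP facets are replaced by simple TT facets of GTSP, also in Definition 4.2. In that case only edge clonings occur.*

*Proof.* (a) By Lemma 4.1 and induction, $y^\circ+\sum_{\tau\in M}t_\tau z^\tau$ is a tight profile of the corresponding member. Thus the types of $M$ stay heavy throughout the family. By Theorem 4.2, every member defines a nontrivial facet.

By Theorem 3.1 and (2), the extension at a type $PP\in M$ is the zero-lifting of a node of $P$. The extension at a type $PQ\in M$ with $P\ne Q$ is the cloning of an edge of that type. The types of $M$ are disjoint by Theorem 3.1(c).

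(b) Let $y$ be the tight profile given by Lemma 2.2, and let $M=\{\tau\mid y_\tau\ge h\}$. As long as some $\tau\in M$ satisfies $(y-z^\tau)_\tau\ge h$, undo one $\tau$-extension and replace $y$ with $y-z^\tau$.

The new vector is a profile by (ii), so the classes involved keep at least $h/2$ nodes. It is tight by Lemma 4.1. Hence $\tau$ is heavy for the smaller inequality, which defines a nontrivial facet by Theorem 4.2.

The process ends with a core whose profile has at most $3k-2$ nonzero entries, each at most $h+1$. The number of nodes is the sum of these entries, so it is at most
$$(3k-2)(4k+38)<N(k).$$

For GTSP we use Theorem 4.1 in place of Theorem 4.2. By Theorem 3.1(a), a simple inequality of this kind has no heavy type $PP$. □

Up to scaling and relabeling, there are finitely many cores with at most $N(k)$ nodes. In particular, only finitely many matrices $(c_{AB})$ occur, up to scaling, among the facets with $k$ classes. This last fact resembles Wolsey's theorem [19] that integer programs with a fixed matrix need only finitely many facet normals. Theorem 4.3 also shows which changes of the class sizes generate all the facets.

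The graphical case covers facets in which the clones have been zero-lifted. These may have many classes.

**Corollary 4.1.** *Let $cx\ge c_0$ be a TT inequality that defines a nontrivial facet of* STSP($n$), *and suppose that its associated simple inequality has $k\ge1$ classes. Then it is obtained from a facet of* GTSP($n^\circ$), *with $n^\circ\le N(k)$, by edge clonings followed by zero-liftings.*

*Proof.* Let $\bar cx\ge c_0$ be the associated simple inequality, on $p$ nodes. It is valid for GTSP($p$), since a walk of $K_p$ extends to a walk of $K_n$ by doubled zero edges.

Every tight walk for $c$ contracts to a tight walk for $\bar c$. Hence an equation satisfied by all the tight walks for $\bar c$ zero-lifts to an equation satisfied by all those for $c$. By Theorem 1.1(a), the lifted equation is a multiple of $cx=c_0$. Thus $\bar cx\ge c_0$ defines a facet of GTSP($p$).

If $p\le N(k)$, we are done. Otherwise $\bar c$ is TT by Theorem 1.1(b), and Theorem 4.3 applies. □

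**Remark 4.1.** The cloning theorem of Naddef and Rinaldi (see [14, Theorem 4.1]) makes two assumptions on the edge $e=(u,v)$. First, every walk in which $u$ and $v$ both have degree at least $2t+2$ must have length at least $c_0+2tc_e$. Second, the shortest walks of $K_n-u$ and of $K_n-v$ must have length $c_0-2c_e$.

Both hold for the edges cloned in Theorem 4.3. For the first, reassign $t$ visits of $u$ and $t$ visits of $v$ to clones, and use the validity of the cloned inequality. For the second, skipping $u$ in a tight tour where $u$ is adjacent to a twin saves $2c_e$. No walk of $K_n-u$ saves more, since two copies of $e$ complete it to a walk of $K_n$. The same applies to $v$. Their sufficient conditions therefore cover every cloning that is needed.

## 5. Separation

### 5.1. The facets with at most $k$ classes

The right-hand sides in a family are unbounded as soon as an edge is cloned. The next lemma lets us remove this growth by means of the degree equations.

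**Lemma 5.1.** *For every core $(c^\circ,y^\circ,M)$ there are numbers $\pi_A$, one for each class, such that $\tilde c_{AB}=c^\circ_{AB}-\pi_A-\pi_B$ is zero for $AB\in M$ and positive for every other type.*

*Proof.* The equations alone are solvable, because the types of $M$ are disjoint. Suppose that the whole system is not. Motzkin's transposition theorem (see Schrijver [18]) gives an integer vector $g$, indexed by the types, that has degree zero at every class and satisfies $c^\circ g\le0$. Moreover, $g$ is nonnegative outside $M$, and $g_{\tau'}\ge1$ for some $\tau'\notin M$.

For large $t$, the vector
$$y^\circ+t\sum_{\tau\in M}z^\tau+hg$$
is coordinatewise at least $y^\circ$. It is thus a profile for the member with all $t_\tau=t$, and it is tight because $c^\circ g\le0$. Hence $\tau'$ and all the types of $M$ are heavy for this member.

Since $g$ has degree zero, each class of $\tau'$ also belongs to a type on which $g$ is negative. That type is in $M$, contrary to Theorem 3.1(c). □

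We combine the lemma with the tree-packing idea that Karger [11] uses to find small cuts.

**Theorem 5.1.** *For every fixed $k$, there is a polynomial-time algorithm that, given a rational point $x\in$* SEP($n$), *lists all the facets of* STSP($n$) *with at most $k$ classes that $x$ violates.*

*Proof.* No trivial facet is violated. By Theorem 4.3, it suffices to treat the families of finitely many cores, which depend only on $k$. Fix one of them. A member on $n$ nodes is specified by assigning a class to each node.

The member has a tight profile $y^\circ+\sum t_\tau z^\tau$, and $\tilde cz^\tau=0$ for $\tau\in M$. By the degree equations, its slack at $x$ is therefore
$$cx-c_0=\tilde cx-\tilde cy^\circ .$$
Let $F$ be the set of the edges whose type is not in $M$. Let $\mu$ be the smallest positive entry of $\tilde c$, and put $K=\lceil\tilde cy^\circ/\mu\rceil$. This number depends only on the core. If $x$ violates the member, then $x(F)<K$.

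We have $x(E)=n$ and $x(\gamma(X))\le|X|-1$ for $\varnothing\ne X\subsetneq V$. Hence $\frac{n-1}{n}x$ lies in the spanning tree polytope. It can be written in polynomial time as a convex combination of $O(n^2)$ spanning trees (Grötschel et al. [10]). For each violated member, one of these trees has fewer than $K$ edges in $F$.

Deleting those edges leaves at most $K$ components, all of whose edges have types in $M$. Since these types are disjoint, the class of one end of such an edge determines the class of the other. The assignment is thus determined by the tree, the deleted edges, and the class of one node in each component.

This gives $O(n^{K+2})$ candidates. For each of them we check whether the class sizes are those of a member of the family, and whether that member is violated. □

By the equivalence of separation and optimization [10], for fixed $k$ one can optimize in polynomial time over SEP($n$) strengthened by all the facets with at most $k$ classes.

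### 5.2. The chain inequalities

An *extended comb* consists of a handle $H\subseteq V$ and an odd number $\kappa\ge3$ of disjoint teeth $T_1,\dots,T_\kappa$. Each of $T_j\cap H$ and $T_j\setminus H$ is partitioned into the same number $p_j\ge1$ of nonempty *blocks*. Let $F_1$ be the set of the edges that join two different blocks of the same tooth on the same side of $H$. The *extended comb inequality* is
$$x(\delta(H))+\sum_{j=1}^{\kappa}x(\delta(T_j))+2x(F_1)\ \ge\ \kappa+1+2\sum_{j=1}^\kappa p_j. \tag{4}$$

It arises from a simple comb inequality by cloning the edge of the $j$th tooth $p_j-1$ times and then zero-lifting. It defines a facet by [14, Theorem 4.2].

The *chain inequalities with three teeth* are those with $\kappa=3$, $p_1=p_2=1$, and $p_3\ge2$, in which the blocks of $T_3\cap H$ are single nodes (see [14, §4]). Their associated simple inequalities have at most eight classes. If the teeth cover $V$, they come from the comb on six nodes by cloning one edge and zero-lifting.

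We use a parity form of (4), following the treatment of extended combs as mod-2 cuts by Caprara et al. [2]. Let $F_2$ consist of the edges of $\delta(H)$ that lie inside no tooth, and put $F=F_1\cup F_2$. Let $\mathcal X$ be the list of all teeth and blocks, and define
$$\Psi(x)=x(F)+\frac12\sum_{X\in\mathcal X}\bigl(x(\delta(X))-2\bigr).$$
The sum of $x(\delta(X))$ over the blocks of $T_j$ equals
$$x(\delta(T_j))+2x(\gamma(T_j)\cap\delta(H))+2x(\gamma(T_j)\cap F_1).$$
It follows that the slack of (4) is $\Psi(x)-1$. Both sides of (4) are even on a tour, so $\Psi$ is an odd positive integer on every tour. Also, $\Psi\ge0$ on SEP($n$).

**Theorem 5.2.** *Let $\mathcal C$ be any class of extended comb inequalities that contains the chain inequalities with three teeth covering $V$. It is NP-hard to decide whether a rational point of* SEP($n$) *violates a member of $\mathcal C$.*

*Proof.* We reduce from the following form of the maximum cut problem, which is NP-complete (Garey et al. [9]). Given a graph $G$ on $\{1,\dots,t\}$ with $m\ge1$ edges, and an integer $\ell\ge0$, is there a 2-coloring with at most $\ell$ monochromatic edges?

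Let $V=\{a_1,a_2,b_1,b_2\}\cup U$, where $U$ consists of the nodes $r_i,g^i_1,g^i_2,g^i_3,g^i_4$ for $1\le i\le t$. We call the path $g^i_1,g^i_2,g^i_3,g^i_4$ a *gadget*, and the edge $(a_j,b_j)$ a *rung*. An *arrangement* is a Hamiltonian path on $U$ that starts at some $r_i$ and alternates between $r$-nodes and whole gadgets, each traversed in either direction.

Let $\omega$ be an arrangement from $u$ to $v$. Close it to a tour $C^1_\omega$ with the path $v,b_1,b_2,a_2,a_1,u$, and to a tour $C^2_\omega$ with the path $v,b_2,b_1,a_1,a_2,u$. Let $x^0$ be the average of all these tours. By symmetry, its nonzero entries are as follows.

| Edges | Value |
|---|---|
| gadget edges, $(a_1,a_2)$, $(b_1,b_2)$ | $1$ |
| rungs | $1/2$ |
| from an $a_j$ to an $r$-node | $1/(2t)$ |
| from a $b_j$ to a gadget end | $1/(4t)$ |
| from an $r$-node to a gadget end | $(2t-1)/(2t^2)$ |

Let $d$ have value $1$ on the two rungs, $-1$ on $(a_1,a_2)$ and $(b_1,b_2)$, and $0$ elsewhere. It is the difference of two tours related by an exchange of two edges. Put $x^*=x^0+d/2$.

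**Claim 5.1.** *The point $x^*$ lies in* SEP($n$). *Up to complementation, the sets $X$ with $x^*(\delta(X))=2$ are $U$, the single nodes, and the node sets of the rungs and of the subpaths of gadgets.*

*Proof.* The point $x^*$ is the average of the points $x_\omega=(\chi^{C^1_\omega}+\chi^{C^2_\omega}+d)/2$. Each $x_\omega$ has value $1/2$ on the triangles $\{a_1,a_2,u\}$ and $\{b_1,b_2,v\}$. It has value $1$ on three disjoint paths joining them, namely $\omega$ and the two rungs.

Let $\varnothing\ne X\subsetneq V$. Each triangle split by $X$ contributes $1$ to $x_\omega(\delta(X))$. If exactly one triangle is split, some path is cut. If neither is split, then either all three paths are cut or some path is cut at least twice. Hence $x_\omega(\delta(X))\ge2$. In each case, equality holds exactly when $X$ or its complement is the node set of a subpath of one of the three paths.

It remains to find the sets $X\subseteq U$ that form a subpath of every arrangement. If $X$ is neither a single node nor contained in a gadget, it contains an $r$-node and a gadget end. Some arrangement starts at the former and ends at the latter, so $X=U$. □

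For each edge $ij$ of $G$, take a tour $C^1_\omega$ that traverses all the gadgets in the same direction. Replace its edges $(g^i_2,g^i_3)$ and $(g^j_2,g^j_3)$ with $f_{ij}=(g^i_2,g^j_2)$ and $(g^i_3,g^j_3)$. The result is a tour $C_{ij}$. Let $x^1$ be the average of these $m$ tours, and put
$$x=(1-\varepsilon)x^0+\varepsilon\bigl(\theta x^1+(1-\theta)x^*\bigr),\qquad \varepsilon=\frac1{8t^2+1},\qquad\theta=\frac{m}{m+2\ell+1}.$$
This point lies in SEP($n$) and can be computed in polynomial time. For an extended comb with $\Psi(x^0)=1$ and $\Psi(x^*)=0$, we have
$$\Psi(x)<1\iff\sum_{ij\in E(G)}\bigl(\Psi(C_{ij})-1\bigr)<2\ell+1. \tag{5}$$

**Claim 5.2.** *If $G$ has a 2-coloring with at most $\ell$ monochromatic edges, then $x$ violates a chain inequality with three teeth covering $V$.*

*Proof.* Take the teeth $\{a_1,b_1\}$, $\{a_2,b_2\}$, and $U$. Let $H$ consist of $a_1$, $a_2$, all the $r$-nodes, and one node of each gadget, namely $g^i_2$ or $g^i_3$ according to the color of $i$. The blocks of $U\cap H$ are its $2t$ nodes. The blocks of $U\setminus H$ are the $2t$ subpaths that remain in the gadgets.

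No edge of $F$ is in the support of $x^*$, so $\Psi(x^*)=0$ by Claim 5.1. On $C^j_\omega$, the only nonzero term of $\Psi$ comes from the tooth $\{a_j,b_j\}$, and it equals $1$. Hence $\Psi(x^0)=1$.

The exchange that produces $C_{ij}$ changes the value of no cut $\delta(X)$ with $X\in\mathcal X$. Its two new edges both belong to $F$ if $i$ and $j$ have the same color, and neither does otherwise. So $\Psi(C_{ij})$ is $3$ in the first case and $1$ in the second, and (5) applies. □

*End of proof of Theorem 5.2.* Conversely, suppose that $\Psi(x)<1$ for some extended comb. The number $\Psi(x^0)\ge1$ is a multiple of $1/(8t^2)$. If it exceeded $1$, we would have
$$\Psi(x)\ge(1-\varepsilon)\Bigl(1+\frac1{8t^2}\Bigr)=1.$$
Hence $\Psi(x^0)=1$, and so $\Psi(C^j_\omega)=1$ for all $j$ and $\omega$.

Since $d$ is a difference of two tours and $\Psi$ is odd on tours, $\Psi(x^*)$ is an integer. It is nonnegative, and it is less than $1$ because $\Psi(x^1)\ge1$. Thus $\Psi(x^*)=0$.

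It follows that $F$ avoids the support of $x^*$. After complementing some members of $\mathcal X$, which does not change $\Psi$, we may also assume that all of them are among the sets listed in Claim 5.1. Let $\nu$ be the number of occurrences of $U$ in $\mathcal X$. The number of occurrences of $\{a_1,b_1\}$ equals $\Psi(C^1_\omega)$, so it is $1$.

Define
$$\rho_e=\chi^F_e+|\{X\in\mathcal X\mid e\in\gamma(X)\}|,$$
counting repeated members of $\mathcal X$. On a tour $C$, the term of $X$ in $\Psi$ equals $|X|-1-|C\cap\gamma(X)|$. Hence $\rho(C)$ has the same parity for all tours.

Every 4-cycle is the symmetric difference of two tours, so $\rho$ is even on 4-cycles. Two triangles with a common edge therefore have the same parity, and hence all triangles do. Since $\rho$ vanishes on the triangle $a_1,a_2,r_1$, it is even on every triangle, and thus on every cycle.

On the cycle $a_1,r_1,g^1_1,b_1$ the sum of $\rho$ is $\nu+1$, so $\nu$ is odd. If $f_{ij}\notin F$, then $\rho(f_{ij})=\nu$. Consequently, the edges $ij$ of $G$ with $f_{ij}\notin F$ contain no odd cycle.

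If $f_{ij}\in F$, then this edge and the set $\{a_1,b_1\}$ each contribute $1$ to $\Psi(C_{ij})$. By parity, $\Psi(C_{ij})\ge3$. By (5), at most $\ell$ edges of $G$ are of this kind. Deleting them leaves a bipartite graph, which gives the required coloring. □

## 6. Conclusions

For a bounded number of node classes, zero-lifting and edge cloning generate all the nontrivial facets of the symmetric traveling salesman polytope from finitely many. A core with $k$ classes has at least $k$ nodes, and we have shown that $O(k^2)$ nodes suffice. We do not know whether a linear bound holds. The exponent in Theorem 5.1 depends on the coefficients of the cores, and a good explicit bound for it would be useful. It would also be interesting to know which operations are needed for the asymmetric polytope, where the proof of Theorem 3.1 does not apply.
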